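\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,booktabs}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{fact}{\bfseries Fact}

\DeclareMathOperator{\KL}{D_{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rpr}{R_{PR}}
\newcommand{\Lpr}{L_{PR}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Worst-Case Accuracy of Copula-Based Rate-Distortion-Perception Estimates for Vector Sources under Mean Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serra, Stavrou, and Kountouris estimate the perfect-realism rate-distortion-perception function (PR-RDPF) of a $d$-dimensional source by an $I$-projection onto a set of copulas. We study how accurate this estimate can be, for mean squared error (MSE) distortion and sources with a density and finite second moments. At each nontrivial distortion level, the projection equals the PR-RDPF if and only if the source components are independent. Otherwise it is strictly smaller, however many moment constraints are used. The worst-case ratio of the PR-RDPF to the projection is exactly $d$. If all $k$-dimensional marginals are imposed and $k$ divides $d$, it is exactly $d/k$. Over Gaussian sources of all dimensions the worst-case ratio is exactly $2$, and the worst-case difference in dimension $d$ is $\frac{d-1}{2}\log\frac e2$. For log-concave sources the worst-case difference lies between $(d-1)\log\frac e2$ and $d\log\frac e2$, and the worst-case ratio over all dimensions lies between $5$ and $8$. The bound $8$ rests on a recent variance inequality of Letwin. It also gives a multiplicative Shannon-type lower bound: at every distortion level, a log-concave source needs at least one eighth of the rate of the Gaussian source with the same covariance.
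\end{abstract}

\section{Introduction}

Rate-distortion-perception theory \cite{blau} measures the rate needed to reproduce a source when the reconstruction must be both close to the source and statistically similar to it. Under \textit{perfect realism} the two must have the same law. This regime appeared earlier in distribution-preserving quantization \cite{li} and is a special case of output-constrained source coding \cite{saldi}. Its single-letter limit, the PR-RDPF, is an information-constrained optimal transport problem \cite{bai} and rarely has a closed form.

Serra, Stavrou, and Kountouris \cite{serra} proposed a convex method to compute it for multivariate continuous sources, building on a copula estimator of Kom Samo \cite{samo}; see also the tutorial \cite{tutorial}. They pass to an $I$-projection onto the $2d$-dimensional copulas that meet the distortion constraint. They then replace the uniformity of each marginal by $N$ moment constraints and let $N$ grow. The first step is presented in \cite{serra} as an exact reformulation, and for $d=1$ it is one. For $d\ge2$, however, a copula fixes only the \textit{univariate} marginals. The optimizer may change the dependence among the source components, at a price in relative entropy. The resulting error does not decrease with $N$, and it is the subject of this paper.

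Two general bounds on the PR-RDPF under MSE are relevant. The Shannon lower bound (SLB) of \cite{serra} subtracts from the Gaussian PR-RDPF the divergence of the source from the Gaussian law with the same mean and covariance. Zou, Chen, \"Ozg\"ur, and Wang \cite{zou} recently proved that the Gaussian PR-RDPF is an upper bound. Together these give an additive comparison, like those known for the classical rate-distortion function of log-concave sources \cite{mk}. For a non-Gaussian source, its lower side is negative at low rates. Moment relaxations of optimal transport were analyzed by Alfonsi \textit{et al.} \cite{alfonsi}, with a focus on convergence to the unrelaxed problem. We know of no earlier analysis of the error that remains in the method of \cite{serra} as $N\to\infty$.

\subsection{Contributions}
All results concern MSE distortion and sources with a density and finite second moments. {\bf (i)} We show that the copula program is exact at a nontrivial distortion level if and only if the source has independent components (Theorem~\ref{th:exact}). {\bf (ii)} We show that its worst-case approximation ratio is exactly $d$. Imposing all $k$-dimensional marginals, together with any fixed finite family of further moment constraints on the source and reconstruction copulas, cannot bring the ratio below $d/k$ (Theorem~\ref{th:general}). {\bf (iii)} For Gaussian sources we find the sharp constants for the rate ratio, the distortion ratio, and the rate difference (Theorem~\ref{th:gauss}). {\bf (iv)} For log-concave sources we show that the sharp bound on the rate difference is $\log\frac e2\approx0.44$ bit per dimension (Theorem~\ref{th:add}). {\bf (v)} For log-concave sources we prove a dimension-free multiplicative lower bound. It shows that the approximation ratio is at most $8$, and an example shows that no constant below $5$ works in all dimensions (Theorem~\ref{th:mult}). We do not close the gap between $5$ and $8$.

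\subsection{Notation}
Logarithms are natural. We write $\KL$ for relative entropy, $h$ for differential entropy, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\R^d)$. The all-ones vector is $\one$, and $\bar x$ is the average of the entries of $x$. A \textit{source} is a law $P$ on $\R^d$ with a density $p$ and finite second moments. Its covariance is $\Sigma$, its marginal on $S\subseteq\{1,\dots,d\}$ is $P_S$, and $D_{\max}\triangleq2\tr\Sigma$. It is \textit{log-concave} if $\log p$ is concave. A superscript $G$ refers to the Gaussian source with the same mean and covariance.

\section{Preliminaries}

\subsection{The PR-RDPF and its marginal relaxations}

One definition covers the PR-RDPF, the copula program, and the programs between them.

\begin{definition}(Marginal relaxations)
For $0\le k\le d$, let $\cQ_k$ be the set of laws $Q$ of $(X,Y)\in\R^d\times\R^d$ under which $X_S\sim P_S$ and $Y_S\sim P_S$ whenever $|S|\le k$. For $D>0$, let
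\begin{align}
R_k(D)\triangleq\inf_{\substack{Q\in\cQ_k\\ \E_Q\|X-Y\|^2\le D}}\KL(Q\|P\otimes P).
\end{align}
The PR-RDPF is $\Rpr\triangleq R_d$. We call $R_1$ the copula program. The program $R_0$ has no marginal constraints.
\end{definition}

\begin{remark}(Relation to \cite{serra})\label{rem:relation}
The coordinatewise quantile maps send the $2d$-dimensional copulas bijectively onto $\cQ_1$. They send the product of two copies of the source copula to $P\otimes P$ and preserve relative entropy. For $D\le D_{\max}$, mixing with $P\otimes P$ turns the distortion inequality into an equality without increasing the objective. Hence $R_1$ is the value of \cite[Problem 1]{serra} under perfect realism. The value $R^{(N)}$ of the $N$-moment program \cite[Problem 2]{serra} satisfies
\begin{align}
R_0\le R^{(N)}\le R_1\le\Rpr\quad\text{for every }N.\label{eq:chain}
\end{align}
\end{remark}

Thus a guarantee for $R_0$ holds for every $N$, and so does a counterexample for $R_1$.

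\subsection{Lagrangian form and self-transport}

For $\lambda\ge0$, define
\begin{align*}
J_\lambda(Q)&\triangleq\KL(Q\|P\otimes P)+\lambda\E_Q\|X-Y\|^2,\\
L_k(\lambda)&\triangleq\inf_{Q\in\cQ_k}J_\lambda(Q),\qquad \Lpr\triangleq L_d .
\end{align*}
We write $L_k(X;\lambda)$ when the source must be named. Each $R_k$ is convex and nonincreasing. It is finite for $D>0$, since one can quantize $X$ with finitely many cells and draw $Y$ from $P$ conditioned on the cell of $X$. Consequently,
\begin{align}
\begin{split}
L_k(\lambda)&=\inf_{D>0}\,[R_k(D)+\lambda D],\\
R_k(D)&=\max_{\lambda\ge0}\,[L_k(\lambda)-\lambda D].
\end{split}\label{eq:dual}
\end{align}
For two such pairs $(R,L)$ and $(\tilde R,\tilde L)$, and constants $a,b>0$ and $c\ge0$, it follows that
\begin{align}
\begin{split}
&R(aD)\le b\tilde R(D)+c\quad\text{for all }D>0\\
\iff\ &L(b\lambda/a)\le b\tilde L(\lambda)+c\quad\text{for all }\lambda>0.
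\end{split}\label{eq:transfer}
\end{align}
If $X,X'$ are independent with law $P$, the Gibbs variational principle gives
\begin{align}
L_0(\lambda)=-\log\E\, e^{-\lambda\|X-X'\|^2}.\label{eq:gibbs}
\end{align}
The minimizer is the \textit{Gibbs law}, with density $e^{L_0(\lambda)-\lambda\|x-y\|^2}$ relative to $P\otimes P$. Since $L_0'(0^+)=D_{\max}$, every $R_k$ is positive on $(0,D_{\max})$. Both $L_0$ and $\Lpr$ are invariant under isometries of $\R^d$.

The next fact is the symmetric case of the structure theorem for entropic optimal transport \cite[Theorem 4.2]{nutz}.

\begin{fact}\label{fact:eot}
For $\lambda>0$, the functional $J_\lambda$ has a unique minimizer $\pi$ on $\cQ_d$. For some $f\in L^1(P)$,
\begin{align}
\frac{d\pi}{d(P\otimes P)}(x,y)=e^{f(x)+f(y)-\lambda\|x-y\|^2},\label{eq:pi}
\end{align}
so that $\Lpr(\lambda)=2\E f(X)$. Any element of $\cQ_d$ with a density of this form equals $\pi$.
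\end{fact}

For $t>0$, let $\rho=\rho(t)\in(0,1)$ solve $\rho/(1-\rho^2)=2t$, and set
\begin{align}
\begin{split}
\ell(t)&\triangleq\frac{\rho}{1+\rho}-\frac12\log(1-\rho^2),\\
\ell_0(t)&\triangleq\frac12\log(1+4t).
\end{split}\label{eq:ell}
\end{align}
For $P=N(0,s)$, the Gaussian coupling with correlation $\rho=\rho(\lambda s)$ has the form \eqref{eq:pi}, with
\begin{align}
f(x)=\lambda(1-\rho)x^2-\tfrac14\log(1-\rho^2).\label{eq:fgauss}
\end{align}
Taking products along the eigenvectors of $\Sigma$, whose eigenvalues we denote by $s_i$, we obtain the standard formulas
\begin{align}
\Lpr^G(\lambda)=\sum_i\ell(\lambda s_i),\qquad L_0^G(\lambda)=\sum_i\ell_0(\lambda s_i).\label{eq:Lgauss}
\end{align}

For general sources we use the functions
\begin{align*}
\phi_x(w)\triangleq(4\lambda/\pi)^{d/4}e^{-2\lambda\|w-x\|^2},
\end{align*}
which satisfy $\langle\phi_x,\phi_y\rangle=e^{-\lambda\|x-y\|^2}$.

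\begin{lemma}(Self-transport)\label{lem:self}
For every source and $\lambda>0$,
\begin{align}
\Lpr(\lambda)=\min_{v\ge0,\ \langle v,v\rangle=1}-2\,\E\log\langle v,\phi_X\rangle.\label{eq:var}
\end{align}
If $X=(U,V)$ is split into two blocks, then
\begin{align}
\Lpr(X;\lambda)\le\Lpr(U;\lambda)+\Lpr(V;\lambda),\label{eq:subadd}
\end{align}
with equality for independent blocks. Moreover, $\Lpr\le\Lpr^G$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:self}.
\end{IEEEproof}

We regard \eqref{eq:var} as known. It is a continuous version of the two classical expressions for the constant-composition cutoff rate \cite{ck}, and it is close to the kernel formula for self-transport in \cite{feydy}. The inequality $\Lpr\le\Lpr^G$ is due to Zou \textit{et al.} \cite{zou}.

\subsection{Log-concave laws}

Log-concavity is preserved by convolution, and every log-concave density is bounded by $Ce^{-c\|x\|}$ for some $C,c>0$. We need two further results.

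\begin{fact}(Fradelizi, Madiman, and Wang \cite{fmw})\label{fact:fmw}
If $q$ is a log-concave density on $\R^d$, then $\alpha\mapsto\log(\alpha^d\int q^\alpha)$ is concave on $(0,\infty)$.
\end{fact}

\begin{fact}(Letwin \cite[Theorem 1.2]{letwin})\label{fact:letwin}
If $Z$ is centered and log-concave with covariance $\Gamma\succ0$, then for every symmetric matrix $H$,
\begin{align*}
\Var(Z^THZ)\le8\tr(H\Gamma H\Gamma).
\end{align*}
\end{fact}

The case $H=\Gamma=I$ is the sharp thin-shell inequality of Chen and Klartag \cite{chenklartag}. We use Fact~\ref{fact:letwin} only for Lemma~\ref{lem:det} and the resulting factor $8$.

\section{Main Results}

\subsection{Arbitrary Sources}

We first determine when the copula program computes the PR-RDPF.

\begin{theorem}(Exactness)\label{th:exact}
Let $P$ be a source and let $0<D<D_{\max}$. Then $R_1(D)=\Rpr(D)$ if and only if the components of $P$ are independent.
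\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{remark}(On Theorem~\ref{th:exact})
By \eqref{eq:chain}, the estimates $R^{(N)}(D)$ stay bounded away from $\Rpr(D)$ whenever the components are dependent and $0<D<D_{\max}$. The limit in \cite[Theorem 4]{serra} must therefore be read as $R_1$. The scalar case is unaffected.
\end{remark}

The next theorem gives the size of the error. It also limits what can be gained from stronger constraints.

\begin{theorem}(Worst-case ratio)\label{th:general}
Let $1\le k<d$.
\begin{enumerate}
\item For every source and every $D>0$,
\begin{align*}
\Rpr(D)\le\lceil d/k\rceil\,R_k(D).
\end{align*}
\item Fix $M\ge0$ and integrable functions $g_1,\dots,g_M$ on $[0,1]^d$. For every prime $q>d$ there is a source $P$, which is a copula with density bounded above and away from zero, such that at $D=d/(6q^2)$,
\begin{align*}
\Rpr(D)&\ge d\log q-2d,\\
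R_k(D)&\le k\log q+\log(M+1)+2\log\log q .
\end{align*}
The second bound still holds when the constraints $\E_Qg_j(X)=\E_Qg_j(Y)=\E_Pg_j$, $j\le M$, are added.
\end{enumerate}
In particular, $\Rpr-R_k$ is unbounded. If $k$ divides $d$, the supremum of $\Rpr(D)/R_k(D)$ over sources and $0<D<D_{\max}$ equals $d/k$. For the copula program it equals $d$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

\begin{remark}(Unequal marginals)
Part 1 has no analog for the general output-constrained problem. Let the source and the target be centered bivariate Gaussian laws with unit variances and correlations $\frac12$ and $-\frac12$. For $D>0$ below their squared Wasserstein distance, the true problem is infeasible. The copula program is finite, because two independent standard Gaussian pairs $(X_i,Y_i)$ with correlation $1-D/4$ are feasible for it.
\end{remark}

\subsection{Gaussian Sources}

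For Gaussian sources the ratio stays bounded as the dimension grows, and the constants can be found exactly.

\begin{theorem}(Sharp Gaussian constants)\label{th:gauss}
For every Gaussian source and every $D>0$,
\begin{align}
\Rpr(D)&\le2R_0(D),\label{eq:g1}\\
\Rpr(eD/2)&\le R_0(D),\label{eq:g2}\\
\Rpr(D)-R_1(D)&\le\frac{d-1}{2}\log\frac e2.\label{eq:g3}
\end{align}
The constant in \eqref{eq:g3} is optimal for every $d$. The constants $2$ and $e/2$ are the smallest that work in all dimensions, even if $R_0$ is replaced by $R_1$ and only the covariances $\Sigma=I+\one\one^T$ are considered.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\begin{remark}(On Theorem~\ref{th:gauss})
The worst-case ratios of $R_1$ are those of the program with no marginal constraints at all. The reason is that a common component hides the other $d-1$ directions from every univariate marginal, so the optimizer can shrink them. Bivariate constraints remove the error for Gaussian sources. Indeed, $f$ is then quadratic, so $J_\lambda(Q)=\KL(Q\|\pi)+\Lpr(\lambda)$ on $\cQ_2$, and $R_2=\Rpr$.
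\end{remark}

\subsection{Log-Concave Sources}

Our examples use the same hiding effect. Let $d\ge2$, let $E=(E_1,\dots,E_d)$ have independent exponential entries of mean one, and let $S$ be independent of $E$ with density $e^{-|s|/\tau}/(2\tau)$. Define
\begin{align}
V\triangleq E-\bar E\one,\qquad X\triangleq V+S\one.\label{eq:example}
\end{align}
We view $V$ as a source on the hyperplane $\one^\perp\cong\R^{d-1}$. The next lemma says that, for large $\tau$, the copula program treats $V$ almost as if its law were unconstrained.

\begin{lemma}(Hiding)\label{lem:hide}
The source $X$ in \eqref{eq:example} is log-concave. For $\lambda>0$ and $\tau\ge8\lambda d+4$,
\begin{align}
\Lpr(X;\lambda)&=\Lpr(V;\lambda)+\Lpr(\sqrt dS;\lambda),\label{eq:hide1}\\
L_1(X;\lambda)&\le L_0(V;\lambda)+\Lpr(\sqrt dS;\lambda)+\frac{C_\lambda d^2}{\sqrt\tau},\label{eq:hide2}
\end{align}
where $C_\lambda$ depends only on $\lambda$.
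\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hide}.
\end{IEEEproof}

Per dimension, the worst difference for log-concave sources is asymptotically twice the Gaussian one.

\begin{theorem}(Additive error)\label{th:add}
For every log-concave source and every $D>0$,
\begin{align*}
\Rpr(D)-R_0(D)\le d\log\frac e2 .
\end{align*}
For every $d\ge2$, the supremum of $\Rpr(D)-R_1(D)$ over log-concave sources and $D>0$ is at least $(d-1)\log\frac e2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:add}.
\end{IEEEproof}

An additive bound says little when the rate per dimension is small. To cover that regime we bound the Laplace transform in \eqref{eq:gibbs}.

\begin{lemma}(Determinant bound)\label{lem:det}
Let $Z$ have an even log-concave density and covariance $\Gamma$. For every $A\succ0$,
\begin{align*}
\E\,e^{-Z^TAZ/2}\le\det(I+4\Gamma A)^{-1/8}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
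See Appendix~\ref{app:det}.
\end{IEEEproof}

The idea of applying variance inequalities to centered Gaussian tilts is not ours. Such tilts were used by Brazitikos \cite{braz}, and Brazitikos and Milman \cite{bm} derived isotropic and anisotropic small-ball estimates in this way. We need the determinant form above with its explicit constant. Our proof lets the tilt range over the whole positive definite cone and shows that a suitable function has only one critical point there.

\begin{theorem}(Multiplicative lower bound)\label{th:mult}
For every log-concave source and every $D>0$,
\begin{align}
\tfrac18\Rpr^G(D)\le R_0(D)\le\Rpr(D)\le\Rpr^G(D).\label{eq:mult}
\end{align}
In particular, $\Rpr\le8R^{(N)}\le 8R_1$ on $(0,D_{\max}]$ for every $N$. Conversely, for every $b<5$ there are a dimension $d$, a log-concave source, and $D>0$ with $\Rpr(D)>bR_1(D)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mult}.
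\end{IEEEproof}

\begin{remark}(On Theorem~\ref{th:mult})
The last inequality in \eqref{eq:mult} is that of \cite{zou}. The SLB of \cite{serra} reads $\Rpr\ge\Rpr^G-\KL(P\|P^G)$. For log-concave sources, \eqref{eq:mult} improves it whenever $0<\Rpr^G<\frac87\KL(P\|P^G)$, and it has the right order at every $D$. The proof uses Fact~\ref{fact:letwin} only for even laws. If that fact held for even laws with the constant $5$, its value for the Laplace law, then the worst-case ratio would be exactly $5$. We have not proved this.
\end{remark}

\section{Numerical Illustration}

Consider the Gaussian source with $\Sigma=I+\one\one^T$, whose components have pairwise correlation $\frac12$. Let $D=\delta d$ with $0<\delta<2$. By \eqref{eq:Lgauss} and \eqref{eq:equi} in Appendix~\ref{app:gauss}, as $d\to\infty$ we have $\Lpr/d\to\ell$, while both $L_0/d$ and $L_1/d$ tend to $\ell_0$. These functions are concave and their limits are sublinear, so the maxima in \eqref{eq:dual} converge too. Uniformly in $N$,
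\begin{align*}
\frac{\Rpr(D)}{d}&\to-\frac12\log\Big(\delta-\frac{\delta^2}{4}\Big),\\
\frac{R^{(N)}(D)}{d}&\to\frac12\Big(\frac\delta2-1-\log\frac\delta2\Big).
\end{align*}
Table~\ref{tab} evaluates these limits. At $\delta=1$, the estimate misses about one third of the rate.

\begin{table}[h]
\centering
\caption{Limiting rates in nats per dimension}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\delta$ & $0.02$ & $0.2$ & $1$ & $1.8$\\
\midrule
PR-RDPF & $1.959$ & $0.830$ & $0.1438$ & $0.00503$\\
Copula estimate & $1.808$ & $0.701$ & $0.0966$ & $0.00268$\\
Ratio & $1.08$ & $1.18$ & $1.49$ & $1.87$\\
\bottomrule
\end{tabular}
\end{table}

For the correlated bivariate Gaussian sources tested in \cite{serra}, the error of $R_1$ is positive by Theorem~\ref{th:exact}. By \eqref{eq:g3} it is below $0.23$ bit, which is consistent with the close agreement reported there.

\appendices

\section{Proof of Lemma~\ref{lem:self}}\label{app:self}

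Let $f$ be as in Fact~\ref{fact:eot} and put $v_*=\int\phi_y\,e^{f(y)}P(dy)$. By Tonelli's theorem, $\langle v_*,v_*\rangle$ is the total mass of $\pi$, which is one. Since the first marginal of $\pi$ is $P$,
\begin{align}
e^{-f(x)}=\langle v_*,\phi_x\rangle=\int e^{f(y)-\lambda\|x-y\|^2}P(dy)\label{eq:schr}
\end{align}
for $P$-almost every $x$. By the Cauchy--Schwarz inequality, the right side lies in $(0,1]$ for every $x$. From now on we use \eqref{eq:schr} to define $f$ on all of $\R^d$.

The choice $v=v_*$ in \eqref{eq:var} gives $2\E f(X)=\Lpr(\lambda)$. For any other admissible $v$, Jensen's inequality gives
\begin{align*}
\E\big[f(X)+\log\langle v,\phi_X\rangle\big]&\le\log\E\big[e^{f(X)}\langle v,\phi_X\rangle\big]\\
&=\log\langle v,v_*\rangle\le0.
\end{align*}
This proves \eqref{eq:var}.

Since $\phi_{(u,u')}=\phi_u\otimes\phi_{u'}$, the tensor product of the minimizers for the two blocks gives \eqref{eq:subadd}. For independent blocks the reverse inequality holds too, because relative entropy with respect to a product measure is superadditive.

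Finally, insert in \eqref{eq:var} the function $v_*$ of the Gaussian source $P^G$. By \eqref{eq:fgauss}, $-\log\langle v_*,\phi_x\rangle$ is then a quadratic polynomial in $x$, so it has the same mean under $P$ and $P^G$. Hence $\Lpr\le\Lpr^G$.

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

Suppose that the components are independent, and let $Q\in\cQ_1$. The product of the laws of the pairs $(X_i,Y_i)$ belongs to $\cQ_d$ and has the same distortion as $Q$. By superadditivity, its divergence from $P\otimes P$ is no larger. Hence $R_1=\Rpr$.

Conversely, suppose that $R_1(D)=\Rpr(D)$. Choose $\lambda$ attaining the maximum in \eqref{eq:dual} for $k=1$. It is positive because $R_1(D)>0$. Then
\begin{align*}
L_1(\lambda)=\Rpr(D)+\lambda D\ge\Lpr(\lambda),
\end{align*}
so $\pi$ minimizes $J_\lambda$ on the larger set $\cQ_1$.

\paragraph*{\bf First-order condition}
Let $g$ be a bounded function with bounded support such that the signed measure $gP$ has zero univariate marginals. Let $P^\circ$ be $P$ conditioned on a ball of positive probability, and set $Q_t=\pi+t\,(gP)\otimes P^\circ$. Since $f\ge0$, the density \eqref{eq:pi} is bounded away from zero on bounded sets. So for small $|t|$ we have $Q_t\in\cQ_1$ and $\KL(Q_t\|\pi)=O(t^2)$. Therefore
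\begin{align*}
J_\lambda(Q_t)&=\KL(Q_t\|\pi)+\E_{Q_t}[f(X)+f(Y)]\\
&=J_\lambda(\pi)+t\int fg\,dP+O(t^2),
\end{align*}
and minimality forces $\int fg\,dP=0$.

\paragraph*{\bf The potential is additive}
Let $\nu(dy)=e^{f(y)-\lambda\|y\|^2}p(y)\,dy$. By \eqref{eq:schr},
\begin{align}
\int e^{2\lambda x^Ty}\,\nu(dy)=e^{\lambda\|x\|^2-f(x)}<\infty\label{eq:laplace}
\end{align}
for all $x$. Thus $f$ is real analytic.

Fix $i\ne j$, let $e_i,e_j$ be the corresponding basis vectors, and fix a bounded set $K$ of positive Lebesgue measure on which $p$ is bounded away from zero. For $a,b\in\R$, let $K_{a,b}$ be the set of $x$ such that the four points $x$, $x+ae_i$, $x+be_j$, $x+ae_i+be_j$ lie in $K$. Translation is continuous in $L^1$, so $K_{a,b}$ has positive measure for all small $a,b$. For a Borel set $B\subseteq K_{a,b}$, define $g$ by
\begin{align*}
gp=1_B-1_{B+ae_i}-1_{B+be_j}+1_{B+ae_i+be_j},
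\end{align*}
with $g=0$ outside $K$. This function is bounded. Each coordinate is unchanged by at least one of the two shifts, so every univariate marginal of $gP$ vanishes. As $B$ is arbitrary, the first-order condition shows that
\begin{align*}
f(x)-f(x+ae_i)-f(x+be_j)+f(x+ae_i+be_j)
\end{align*}
is zero almost everywhere on $K_{a,b}$. A real analytic function on $\R^d$ that vanishes on a set of positive measure vanishes identically. Dividing by $ab$ and letting $a,b\to0$ gives $\partial_i\partial_jf\equiv0$. Hence $f(x)=\sum_if_i(x_i)$.

\paragraph*{\bf Independence}
By \eqref{eq:laplace}, the Laplace transform of the finite measure $\nu$ is now a product of univariate functions. So $\nu$ is a product measure. The factor $e^{\lambda\|y\|^2-f(y)}$ that turns $\nu$ into $P$ is also a product of univariate functions. Therefore $P$ is a product measure.

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

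\paragraph*{\bf Upper bound}
Split the coordinates into $m=\lceil d/k\rceil$ blocks $S_1,\dots,S_m$ of size at most $k$. Under $Q\in\cQ_k$, the pair $(X_{S_j},Y_{S_j})$ has both marginals equal to $P_{S_j}$. By data processing, its mutual information is at most $\KL(Q\|P\otimes P)$. Hence \eqref{eq:subadd} gives
\begin{align*}
\Lpr(m\lambda)&\le\sum_{j=1}^m\Lpr(X_{S_j};m\lambda)\\
&\le m\KL(Q\|P\otimes P)+m\lambda\E_Q\|X-Y\|^2 .
\end{align*}
Thus $\Lpr(m\lambda)\le mL_k(\lambda)$, and \eqref{eq:transfer} proves part 1.

\paragraph*{\bf Construction}
Divide $[0,1]^d$ into $q^d$ cells of side $1/q$, indexed by $\mathbb F_q^d$. We use the usual polynomial construction of $k$-wise independence \cite{joffe}. Let $\mathcal C\subset\mathbb F_q^d$ consist of the evaluations, at $d$ fixed distinct points, of all polynomials of degree less than $k$. For a coset $c$ of $\mathcal C$, let $U_c$ be uniform on the union of its $q^k$ cells. By interpolation, all $k$-dimensional marginals of $U_c$ are uniform.

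The uniform law $U$ on $[0,1]^d$ is the average of the laws $U_c$. By Carath\'eodory's theorem in $\R^M$, some mixture $P'$ of at most $M+1$ of them gives every $g_j$ the same mean as $U$ does. Set
\begin{align*}
P=(1-\epsilon)U+\epsilon P',\qquad\epsilon=1/\log q .
\end{align*}
This is a copula with density between $1-\epsilon>0$ and $q^d$.

\paragraph*{\bf The relaxed program}
Draw a cell according to $P'$, and draw $X$ and $Y$ independently and uniformly in it. Both marginals of the resulting law $Q$ equal $P'$. So $Q\in\cQ_k$, and $Q$ satisfies the additional constraints. Its distortion is $d/(6q^2)$. Since $P\ge\epsilon P'$ and at most $(M+1)q^k$ cells occur,
\begin{align*}
\KL(Q\|P\otimes P)&\le\KL(Q\|P'\otimes P')+2\log(1/\epsilon)\\
&\le\log\big((M+1)q^k\big)+2\log\log q .
\end{align*}

\paragraph*{\bf The PR-RDPF}
By concavity of entropy, $h(P)\ge\epsilon h(P')\ge-\epsilon d\log q=-d$. The classical SLB gives
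\begin{align*}
\Rpr(D)&\ge h(P)-\frac d2\log\frac{2\pi eD}{d}\\
&\ge d\log q-d-\frac d2\log\frac{\pi e}{3}\ge d\log q-2d .
\end{align*}
Letting $q\to\infty$ proves the remaining claims.

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

We may assume that the source is centered.

\paragraph*{\bf Scalar inequalities}
Both functions in \eqref{eq:ell} vanish at $0^+$, and
\begin{align}
\ell'(t)=2(1-\rho(t)),\qquad t\ell'(t)=\frac{\rho(t)}{1+\rho(t)}\le\frac12.\label{eq:ellprime}
\end{align}
With $\rho=\rho(2t)$ we have $4t=\rho/(1-\rho^2)$, so
\begin{align*}
(1-\rho)(1+4t)=1-\frac{\rho^2}{1+\rho}\le1 .
\end{align*}
This says that $\ell'(2t)\le\ell_0'(t)$. Integrating,
\begin{align}
\ell(2t)\le2\ell_0(t).\label{eq:s1}
\end{align}
Next, for $a>0$ and $\rho=\rho(t)$, put
\begin{align*}
\psi_a(t)&\triangleq\ell_0(at)-\ell(t)\\
&=\frac12\log(1+2a\rho-\rho^2)-\frac{\rho}{1+\rho}.
\end{align*}
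Then $\psi_a(0^+)=0$, $\psi_a(\infty)=\frac12\log(2a/e)$, and
\begin{align*}
\psi_a'(t)=\frac{2(1-\rho)(a-1-\rho)}{(1+\rho)(1+4at)}.
\end{align*}
For $a=e/2$, the function first increases and then decreases to zero, so it is nonnegative. For $a=1$ it decreases. Hence
\begin{align}
\ell(t)\le\ell_0(et/2),\qquad0\le\ell(t)-\ell_0(t)\le\frac12\log\frac e2.\label{eq:s2}
\end{align}
Summing \eqref{eq:s1} and the first part of \eqref{eq:s2} over the eigenvalues, and applying \eqref{eq:transfer}, gives \eqref{eq:g1} and \eqref{eq:g2}.

\paragraph*{\bf The additive bound}
Every $Q\in\cQ_1$ satisfies $\E_Q[\|X\|^2+\|Y\|^2]=2\sum_is_i$. By the Gibbs variational principle, $L_1(\lambda)\ge\sum_i\chi_i(\beta)$ for every $\beta$, where
\begin{align*}
\chi_i(\beta)=2\beta s_i-\log\E\,e^{\beta(\xi^2+\eta^2)-\lambda(\xi-\eta)^2}
\end{align*}
and $\xi,\eta$ are independent with law $N(0,s_i)$. Each $\chi_i$ is concave, and $\chi_i(0)=\ell_0(\lambda s_i)$. At $\beta_i=\lambda(1-\rho(\lambda s_i))>0$, formula \eqref{eq:fgauss} gives $\chi_i(\beta_i)=\ell(\lambda s_i)\ge\chi_i(0)$.

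Take $\beta=\min_i\beta_i$. Then one term equals $\ell(\lambda s_i)$. By concavity, every other term is at least $\ell_0(\lambda s_i)$. Now \eqref{eq:s2} and \eqref{eq:transfer} give \eqref{eq:g3}.

\paragraph*{\bf Sharpness}
Let $\Sigma$ have eigenvalue $s$ along $\one$ and eigenvalue $1$ on $\one^\perp$. We build $Q$ from independent pairs, one for each vector of an orthonormal eigenbasis. In each of the $d-1$ directions in $\one^\perp$ we use the Gibbs law of $N(0,1)$. It costs $\ell_0(\lambda)$, and its marginals are $N(0,m)$ with $m=(1+2\lambda)/(1+4\lambda)$. Along $\one$ we use the optimal self-coupling of $N(0,s')$, where
\begin{align*}
s'=s+(d-1)(1-m).
\end{align*}
In the original coordinates, every $X_i$ and $Y_i$ is then centered Gaussian with variance $(s'+(d-1)m)/d=\Sigma_{ii}$. So $Q\in\cQ_1$.

By \eqref{eq:ellprime}, $\ell(\lambda s')\le\ell(\lambda s)+\frac12\log(s'/s)$. The pair along $\one$ therefore costs
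\begin{align*}
\ell(\lambda s')+\frac{s'}{s}-1-\log\frac{s'}{s}\le\ell(\lambda s)+\frac ds .
\end{align*}
We conclude that
\begin{align}
\begin{split}
L_1(\lambda)&\le(d-1)\ell_0(\lambda)+\ell(\lambda s)+d/s,\\
\Lpr(\lambda)&=(d-1)\ell(\lambda)+\ell(\lambda s).
\end{split}\label{eq:equi}
\end{align}
Letting $s\to\infty$ and then $\lambda\to\infty$ shows, through \eqref{eq:transfer}, that \eqref{eq:g3} is optimal.

Now take $s=d+1$, so that $\Sigma=I+\one\one^T$ and $\ell(\lambda s)=O(\log d)$. Suppose that $\Rpr(aD)\le bR_1(D)$ for all $d$ and $D$. Apply \eqref{eq:transfer} and \eqref{eq:equi}, divide by $d$, and let $d\to\infty$. This gives $\ell(b\lambda/a)\le b\ell_0(\lambda)$ for all $\lambda>0$. If $b=1$, then $\psi_a(\infty)\ge0$, so $a\ge e/2$. If $a=1$, the expansions
\begin{align*}
\ell(t)=2t-2t^2+o(t^2),\qquad\ell_0(t)=2t-4t^2+o(t^2)
\end{align*}
give $b\ge2$.

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

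Integrating the density of $E$ along $\one$ shows that $V$ has density
\begin{align}
p_V(v)=d^{-1/2}\exp\big(d\min_iv_i\big),\qquad v\in\one^\perp.\label{eq:pV}
\end{align}
Hence $X$ has the log-concave density
\begin{align}
p(x)=\frac1{2d\tau}\exp\Big(-d\big(\bar x-\min_ix_i\big)-\frac{|\bar x|}{\tau}\Big).\label{eq:pX}
\end{align}
After a rotation, $X$ is the independent pair $(V,\sqrt dS)$. So \eqref{eq:hide1} follows from Lemma~\ref{lem:self}.

\paragraph*{\bf A nearly feasible law}
Draw $(V,V')$ from the Gibbs law $\gamma$ of $V$. Independently, draw $(\sqrt dS,\sqrt dS')$ from the optimal self-coupling of $\sqrt dS$. Let $Q'$ be the law of $(V+S\one,V'+S'\one)$. Then
\begin{align*}
J_\lambda(Q')=L_0(V;\lambda)+\Lpr(\sqrt dS;\lambda).
\end{align*}
By symmetry, all univariate marginals of $P$ have one density $m$, and all those of $Q'$ have one density $m'$. Let $\sigma$ be the density of $S$. Its logarithm is $(1/\tau)$-Lipschitz, and $\E|V_1|\le1$ under the source law. Therefore
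\begin{align*}
m\ge e^{-1/\tau}\sigma,\qquad m'\le\sigma\,\E_\gamma e^{|V_1|/\tau}.
\end{align*}
Since $|V_1|\le E_1+\bar E$, convexity gives $\E e^{|V_1|/4}\le\E e^{E_1/2}=2$. The density of $\gamma$ relative to the product law is at most $e^{L_0(V;\lambda)}\le e^{2\lambda d}$. As $\tau\ge4$, Jensen's inequality yields $\E_\gamma e^{|V_1|/\tau}\le(2e^{2\lambda d})^{4/\tau}$. Thus
\begin{align*}
m'\le e^\eta m,\qquad\eta\triangleq(8\lambda d+4)/\tau\le1 .
\end{align*}

\paragraph*{\bf Exact correction of the marginals}
Put $\epsilon=1-e^{-\eta}$, so that $2/\tau\le\epsilon\le\eta$. Then
\begin{align*}
m''\triangleq\big(m-(1-\epsilon)m'\big)/\epsilon
\end{align*}
is a probability density, and $m''\le m/\epsilon$. From $m\le1/(2\tau)$ and $\int x^2m\le3\tau^2$ we obtain
\begin{align}
m''\le1,\qquad\int x^2m''\le3\tau^2/\epsilon\le2\tau^3.\label{eq:m2}
\end{align}
Define $Q''$ as follows. Draw an integer $j$ with probability $w_j=\int_j^{j+1}m''$. Then draw all $2d$ coordinates independently from $m''$ conditioned on $[j,j+1)$. Every univariate marginal of $Q''$ has density $m''$, so
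\begin{align*}
(1-\epsilon)Q'+\epsilon Q''\in\cQ_1 .
\end{align*}

It remains to bound $J_\lambda(Q'')$. On $[j,j+1)^{2d}$ the density of $Q''$ is at most $w_j^{1-2d}$, and $\|x-y\|^2\le d$. On the same cube, \eqref{eq:pX} gives
\begin{align*}
-\log p(x)\le\log(2d\tau)+d+(|x_1|+1)/\tau,
\end{align*}
and likewise for $y$. By \eqref{eq:m2}, the integer $j$ has second moment $O(\tau^3)$, so its entropy is $O(\log\tau)$. Also by \eqref{eq:m2}, the mean of $|x_1|/\tau$ is at most $\sqrt{3/\epsilon}$. Hence
\begin{align*}
J_\lambda(Q'')\le C(1+\lambda)\,d\log\tau+2\sqrt{3/\epsilon}
\end{align*}
for an absolute constant $C$. Since $\epsilon\le(8\lambda+4)d/\tau$, it follows that $\epsilon J_\lambda(Q'')\le C_\lambda d^2/\sqrt\tau$. As $J_\lambda$ is convex and nonnegative, $L_1(X;\lambda)\le J_\lambda(Q')+\epsilon J_\lambda(Q'')$. This proves \eqref{eq:hide2}.

\section{Proof of Theorem~\ref{th:add}}\label{app:add}

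\paragraph*{\bf Upper bound}
Let $\varphi$ be the density of $N(0,I/(4\lambda))$, so that $\phi_x=(\pi/\lambda)^{d/4}\varphi(\cdot-x)$. The density $q=p*\varphi$ is log-concave. The expectation in \eqref{eq:gibbs} is the squared $L^2$ norm of $\int\phi_xP(dx)$, so
\begin{align}
L_0(\lambda)=\frac d2\log\frac\lambda\pi-\log\int q^2.\label{eq:L0q}
\end{align}
Take $v=\sqrt q$ in \eqref{eq:var}. By Jensen's inequality,
\begin{align*}
-2\log\langle v,\phi_x\rangle\le\frac d2\log\frac\lambda\pi-\int\varphi(w-x)\log q(w)\,dw .
\end{align*}
Averaging over $x$ gives $\Lpr(\lambda)\le\frac d2\log\frac\lambda\pi+h(q)$. This is a Lebesgue-measure version of the midpoint entropy bound in \cite[Lemma 5]{zou}. Therefore
\begin{align*}
\Lpr(\lambda)-L_0(\lambda)\le h(q)+\log\int q^2 .
\end{align*}
The concave function in Fact~\ref{fact:fmw} vanishes at $\alpha=1$ and has slope $d-h(q)$ there. Evaluating it at $\alpha=2$ gives $d\log2+\log\int q^2\le d-h(q)$. So $\Lpr-L_0\le d\log\frac e2$, and \eqref{eq:transfer} applies.

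\paragraph*{\bf Lower bound}
Fix $d$ and $\lambda$, and let $\tau\to\infty$ in Lemma~\ref{lem:hide}. By \eqref{eq:transfer}, the supremum in the theorem is at least $\Lpr(V;\lambda)-L_0(V;\lambda)$. Put $n=d-1$. The classical SLB gives $\Lpr(V;\lambda)\ge h(V)+\frac n2\log\frac\lambda\pi$. Apply \eqref{eq:L0q} to $V$ and let $\lambda\to\infty$, so that $p_V*\varphi\to p_V$ in $L^2$. The supremum is then at least $h(V)+\log\int p_V^2$.

The exponent in \eqref{eq:pV} is positively homogeneous of degree one. Hence $\int p_V^\alpha=d^{(1-\alpha)/2}\alpha^{-n}$ for all $\alpha>0$. Differentiating at $\alpha=1$ gives $h(V)=n+\frac12\log d$, and $\alpha=2$ gives $\log\int p_V^2=-n\log2-\frac12\log d$. Their sum is $n\log\frac e2$.

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

By a linear change of variables we may assume $\Gamma=I$. Fix $\kappa>8$, and let $\delta>0$ satisfy $8(1+\delta)<\kappa$. On the open cone of positive definite matrices, define the smooth functions
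\begin{align*}
F(A)&=\log\E\,e^{-Z^TAZ/2}+\frac1\kappa\log\det\Big(I+\frac\kappa2A\Big),\\
F_\delta(A)&=F(A)+\frac\delta\kappa\log\det A .
\end{align*}
We show that $F_\delta\le0$ for all small $\delta$. The lemma then follows by letting $\delta\to0$ and $\kappa\to8$.

Tilt the law of $Z$ by $e^{-z^TAz/2}$. The tilted law is log-concave and even, hence centered. Denote its covariance by $\Gamma_A$, and put $W=(I+\frac\kappa2A)^{-1}$. The second derivative of the first term of $F$ in a symmetric direction $H$ is one quarter of the tilted variance of $Z^THZ$. By Fact~\ref{fact:letwin},
\begin{align}
\nabla F(A)&=\tfrac12(W-\Gamma_A),\label{eq:grad}\\
\nabla^2F(A)[H,H]&\le2\tr\big((H\Gamma_A)^2\big)-\tfrac\kappa4\tr\big((HW)^2\big).\label{eq:hess}
\end{align}

\paragraph*{\bf Every critical point is a nondegenerate maximum}
At a critical point of $F_\delta$ we have $\Gamma_A=W+\frac{2\delta}{\kappa}A^{-1}$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$, and set $u_i=\kappa a_i/(2+\kappa a_i)\in(0,1)$. In this basis $W$ and $\Gamma_A$ are diagonal, with entries $2u_i/(\kappa a_i)$ and $2(u_i+\delta)/(\kappa a_i)$. Hence \eqref{eq:hess} gives
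\begin{align*}
\nabla^2F_\delta(A)[H,H]&\le\sum_{i,j}\frac{c_{ij}H_{ij}^2}{\kappa^2a_ia_j},\\
c_{ij}&=8(u_i+\delta)(u_j+\delta)-\kappa(u_iu_j+\delta).
\end{align*}
Since $u_i+u_j\le1+u_iu_j$,
\begin{align*}
(u_i+\delta)(u_j+\delta)\le(1+\delta)(u_iu_j+\delta).
\end{align*}
So every $c_{ij}$ is negative, and the Hessian is negative definite.

\paragraph*{\bf There is only one critical point}
The density of $Z$ is at most $Ce^{-c\|z\|}$. In any orthonormal coordinates this is at most $C\prod_ie^{-c|z_i|/\sqrt d}$. Integrating in an eigenbasis of $A$ gives $\E e^{-Z^TAZ/2}\le C'\prod_i(1+a_i)^{-1/2}$. Therefore
\begin{align*}
F_\delta(A)\le C''+\sum_i\Big[\frac\delta\kappa\log a_i-\Big(\frac12-\frac1\kappa\Big)\log(1+a_i)\Big],
\end{align*}
with constants independent of $A$. As $(1+\delta)/\kappa<\frac12$, each summand is bounded above and tends to $-\infty$ when $a_i\to0$ or $a_i\to\infty$. So the superlevel sets of $F_\delta$ are compact subsets of the open cone. In particular, $F_\delta$ has a global maximizer.

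Each trajectory of $\dot A=\nabla F_\delta(A)$ stays in a superlevel set. It therefore exists for all positive times and has a critical point among its limit points. That point is a nondegenerate maximum, hence asymptotically stable, so the trajectory converges to it. The basins of attraction of the critical points are thus disjoint nonempty open sets that cover the cone. The cone is connected, so there is exactly one critical point. It is the global maximizer.

\paragraph*{\bf The critical point is close to zero}
Since $Z$ has finite fourth moments, $F$ and its first two derivatives extend continuously to $A=0$. We have $F(0)=0$. By \eqref{eq:grad} and \eqref{eq:hess}, $\nabla F(0)=0$ and $\nabla^2F(0)[H,H]\le-\frac{\kappa-8}{4}\|H\|^2$. So there are $c_0>0$ and $r\in(0,1)$, independent of $\delta$, such that $F(A)\le-c_0\|A\|^2$ on
\begin{align*}
\mathcal B=\{A\succ0:\|A\|\le r\}.
\end{align*}
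On $\mathcal B$ we have $\det A\le1$, so $F_\delta\le F\le0$. On the part of $\mathcal B$ where $\|A\|=r$, we have $F_\delta\le-c_0r^2$. On the other hand, $F_\delta(\delta I)\to0$ as $\delta\to0$.

The maximum of $F_\delta$ over $\mathcal B$ exists because the superlevel sets are compact. For small $\delta$ it must be attained where $\|A\|<r$, hence at a critical point. This point is the global maximizer, and its value is at most zero. Thus $F_\delta\le0$ on the whole cone.

\section{Proof of Theorem~\ref{th:mult}}\label{app:mult}

\paragraph*{\bf The factor $8$}
The difference $X-X'$ in \eqref{eq:gibbs} is even and log-concave, with covariance $2\Sigma$. Lemma~\ref{lem:det} with $A=2\lambda I$, followed by \eqref{eq:s1}, gives
\begin{align*}
L_0(\lambda)&\ge\frac18\sum_i\log(1+16\lambda s_i)=\frac14\sum_i\ell_0(4\lambda s_i)\\
&\ge\frac18\sum_i\ell(8\lambda s_i)=\frac18\Lpr^G(8\lambda).
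\end{align*}
By \eqref{eq:transfer}, $\Rpr^G\le8R_0$. The rest of \eqref{eq:mult} follows from $\cQ_d\subseteq\cQ_0$ and Lemma~\ref{lem:self}.

\paragraph*{\bf Reduction to one exponential variable}
Suppose that $\Rpr\le bR_1$ for all log-concave sources in all dimensions. Fix $\lambda>0$, take the source \eqref{eq:example} with $\tau=d^4$, and let $d\to\infty$.

By Lemma~\ref{lem:self}, $\Lpr(\sqrt dS;\lambda)\le\ell(2\lambda d\tau^2)=O(\log d)$. Since $V$ is an orthogonal projection of $E$, formula \eqref{eq:gibbs} gives $L_0(V;\lambda)\le L_0(E;\lambda)=dL_0(E_1;\lambda)$. So \eqref{eq:hide2} yields
\begin{align*}
L_1(X;\lambda)\le dL_0(E_1;\lambda)+O(\log d).
\end{align*}
After a rotation, $E$ is the pair $(V,\sqrt d\bar E)$. The variable $\sqrt d\bar E$ has variance one, so the independent coupling shows that $\Lpr(\sqrt d\bar E;b\lambda)\le2b\lambda$. By \eqref{eq:hide1} and Lemma~\ref{lem:self},
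\begin{align*}
\Lpr(X;b\lambda)\ge\Lpr(V;b\lambda)\ge d\Lpr(E_1;b\lambda)-2b\lambda .
\end{align*}
Applying \eqref{eq:transfer} and dividing by $d$, we obtain in the limit
\begin{align}
\Lpr(E_1;b\lambda)\le bL_0(E_1;\lambda)\quad\text{for all }\lambda>0.\label{eq:scalarexp}
\end{align}

\paragraph*{\bf Expansion at low rate}
The Laplace variable $E_1-E_2$ has second moment $2$ and fourth moment $24$. Hence, as $\lambda\to0$,
\begin{align}
L_0(E_1;\lambda)=2\lambda-10\lambda^2+o(\lambda^2).\label{eq:exp0}
\end{align}
To bound $\Lpr(E_1;\lambda)$ from below, put $T=\lambda^{-1/4}$ and $u(x)=\min(x,T)-\E\min(E_1,T)$. The variable $u(E_1)$ is centered, has variance at most one, and is bounded by $T$ in absolute value. Its $L^2$ distance from $E_1-1$ is at most $\sqrt2e^{-T/2}=o(\lambda)$. So, uniformly over self-couplings $(\xi,\eta)$ of $E_1$,
\begin{align*}
\E(\xi-\eta)^2\ge2-2\E[u(\xi)u(\eta)]-o(\lambda).
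\end{align*}
The Gibbs variational principle and the inequality $e^z\le1+z+z^2e^{|z|}/2$ now give
\begin{align}
\Lpr(E_1;\lambda)&\ge2\lambda-\log\E\,e^{2\lambda u(E_1)u(E_2)}-o(\lambda^2)\nonumber\\
&\ge2\lambda-2\lambda^2e^{2\lambda T^2}-o(\lambda^2)\nonumber\\
&=2\lambda-2\lambda^2-o(\lambda^2).\label{eq:exp1}
\end{align}
Inserting \eqref{eq:exp0} and \eqref{eq:exp1} in \eqref{eq:scalarexp} gives $2b^2\ge10b$. Therefore $b\ge5$.

\end{document}
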